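# Data Attacks That Preserve the Singular Values of a History Matrix: Existence and Drift Rates under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The columns of a history matrix are the differences between the current measurement and the $w$ preceding ones. Its largest singular value has been proposed for detecting cyber data attacks that residual tests miss. We ask which attacks leave all of its singular values unchanged at all times. We consider a linear model with redundant measurements, white Gaussian noise and bounded deterministic states, and attacks confined to a $k$-dimensional subspace of the range of the measurement matrix. If $k<w$, only the zero attack preserves the singular values. If $k\ge w$, an explicit causal attack preserves them while the bias of the state estimate grows linearly in time. For a constant state known to the attacker, we determine the largest causal drift rate up to absolute constants for all $k\ge w$, and its exact constant as $k/w\to\infty$.

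## I. Introduction

A control center infers the state of a power grid from meter readings and raises an alarm when some statistic of these readings becomes abnormal. A basic security question about any such statistic is which manipulations of the data leave it unchanged, since no choice of threshold can expose them.

### A. Unobservable Data Attacks

For the least-squares residual, the unobservable attacks are the vectors in the range of the measurement matrix [1]. To catch them, Sanandaji, Bitar, Poolla and Vincent [2] proposed monitoring the largest singular value of a history matrix. They proved that a sufficiently large step is detected, and remarked that a gradual attack trades harm for stealth.

We ask for the unobservable attacks of the history matrix itself. This demands much more than staying below a threshold. Every singular value, at every time, must equal the value it would have had without the attack, on the same realization of the noise.

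### B. Related Work

Gao et al. [3] detect attacks by a low-rank decomposition of a block of measurements. Zhang et al. [4] mislead that detector with an attack that does not increase the nuclear norm, assuming perfect prediction of the block. Chu et al. [5] give multiplicative attacks that preserve the rank but may change the nuclear norm. Guo et al. [6] transform Kalman innovations while preserving their distribution. Kloft and Laskov [7] analyze greedy attacks that move a running centroid while staying below its alarm threshold. None of these works preserves the realized singular values of overlapping windows.

Our geometric tools have precedents. Reflecting the tail of a chain of points while keeping nearby distances fixed is standard in molecular distance geometry [8]. Coxeter [9] studied chains of regular simplices. Borcea and Streinu [10] showed that the maximum reach of a body-and-hinge chain is the length of a shortest path through its hinges, and identity (9) below adapts their idea. These results concern deterministic chains. We know of no earlier rate for unfolding a Gaussian chain in real time.

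### C. Main Contributions

In the Gaussian model of Section II, we show that a nonzero attack can preserve the singular values exactly when the dimension $k$ available to the attacker is at least the window size $w$. We characterize all causal attacks of this kind and construct one that drifts linearly. For a constant state known to the attacker and noise level $\nu$, the largest causal drift per sample is of order
$$
v_{k,w}:=\frac{\nu}{\sqrt{kw}\,\log\frac{k+1}{k+1-w}} \tag{1}
$$
for all $k\ge w$. It is asymptotic to $\nu\sqrt{12k/(w(w+1)(w+2))}$ as $k/w\to\infty$.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_V$ for the orthogonal projector onto $V$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Setup

### A. Measurement Model

As in [2], the measurements are
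$$
y^t=Hx^t+e^t\in\mathbb R^M,\qquad t\in\mathbb Z,
$$
where $H$ has full column rank $N<M$ and the $e^t\sim\mathcal N(0,\nu^2I)$ are independent, with $\nu>0$. The states are deterministic and satisfy $\|x^t-x^s\|\le\gamma$ for all $s,t$. In particular, they do not respond to the attack. The history matrix with window size $w\ge1$ is
$$
\Delta^t(y):=\big[\,y^t-y^{t-1},\ \dots,\ y^t-y^{t-w}\,\big]\in\mathbb R^{M\times w}.
$$

### B. Attack Model

Fix a subspace $V\subseteq\operatorname{range}(H)$ of dimension $k\ge1$. For example, $V$ may consist of the vectors in $\operatorname{range}(H)$ supported on the compromised meters. An *attack* is a random sequence $a^t\in V$ with $a^t=0$ for $t\le0$. The control center receives $z^t=y^t+a^t$.

Let $\mathcal F_t$ be generated by $(y^s)_{s\le t}$ and by any private randomness of the attacker, which is independent of the noise. An attack is *causal* if each $a^t$ is $\mathcal F_t$-measurable.

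### C. Spectrally Unobservable Attacks

An attack is *spectrally unobservable* if, almost surely, $\Delta^t(z)$ and $\Delta^t(y)$ have the same singular values for every $t$. It is *isometric* if, almost surely,
$$
\|z^t-z^s\|=\|y^t-y^s\|\qquad\text{whenever }|t-s|\le w.
$$
By polarization, an isometric attack preserves $(\Delta^t)^T\Delta^t$. It is therefore spectrally unobservable for the window $w$ and for every shorter window.

## III. State Estimation under a Reflection Attack

### A. Constructing the Attack

Let $k\ge w$. Fix a unit target direction $\theta\in V$ and an *anchor* $o\in V$. Identify $V$ with $\mathbb R^k$ and put
$$
\xi^t:=(P_Vy^t-o)/\nu .
$$
The *hinge* $F^t$ is the affine hull of $\xi^{t-w+1},\dots,\xi^t$. Let $P^t$ be the projector onto its direction space and $p^t$ its point nearest the origin. Since $w\le k$, we have $p^t\neq0$ almost surely.

The attacker maintains an isometry $g_t$ of $V$, equal to the identity for $t\le 0$, and injects $a^t=\nu(g_t(\xi^t)-\xi^t)$. Write
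$$
\langle\theta,g_t(x)\rangle=b_t+\langle u_t,x\rangle,\qquad\|u_t\|=1 .
$$
Given a unit vector $u$ with $P^tu=P^tu_t$, let $\mathcal R$ be the reflection in the hyperplane through $p^t$ with normal $u-u_t$, or the identity if $u=u_t$. A *pivot to $u$* is the update $g_{t+1}=g_t\circ\mathcal R$. The map $\mathcal R$ fixes $F^t$ pointwise, and its linear part exchanges $u$ and $u_t$. Hence
$$
u_{t+1}=u,\qquad b_{t+1}=b_t+\langle u_t-u_{t+1},p^t\rangle. \tag{2}
$$
By induction, $g_t(\xi^s)=g_s(\xi^s)$ for $t-w\le s\le t$. Thus every sequence of pivots gives an isometric attack.

The *greedy attack* maximizes $b_{t+1}$ by pivoting to
$$
u_{t+1}=P^tu_t-\|(I-P^t)u_t\|\,\frac{p^t}{\|p^t\|}. \tag{3}
$$
It reads only $P_Vy^t$. When $k=w$, it reflects in the hinge exactly when this increases $b_t$.

### B. After the Attack

The least-squares estimate becomes $H^\dagger y^t+H^\dagger a^t$, and the residual is unchanged. The bias $H^\dagger a^t$ has norm at least $\|a^t\|/\|H\|$. Linear growth of $a^t$ therefore gives linear growth of the bias.

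## IV. Analysis of Spectrally Unobservable Attacks

### A. Existence

The first theorem describes what the singular values determine.

**Theorem 1.** *Consider the model of Section II.*

*(a) If $k<w$, every spectrally unobservable attack, causal or not, is almost surely zero.*

*(b) If $k\ge w$, a causal attack is spectrally unobservable if and only if it is isometric.*

*Proof:* See Appendix.

The second theorem shows that the freedom left in case (b) suffices for unbounded harm.

**Theorem 2.** *Consider the model of Section II with $k\ge w$. For every anchor and target direction, the greedy attack is causal and spectrally unobservable, and*
$$
\liminf_{T\to\infty}\langle\theta,a^T\rangle/T\ge v_0\quad\text{almost surely},
$$
*where $v_0>0$ depends only on $k$, $w$, $\nu$ and $\sup_t\|P_VHx^t-o\|$.*

*Proof:* See Appendix.

**Remark 1.** A detector that uses only residuals and singular values of history matrices with windows at most $w$ raises the same alarms with and without the greedy attack, however long its memory. Other information, such as a stored reference measurement, can expose the attack. Theorem 1(a) concerns exact preservation and does not bound the power of a test. □

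### B. Drift Rates

We now take $\gamma=0$, as in the simulations of [2]. The attacks attaining the lower bounds use the anchor $o=P_VHx^0$, so they require knowledge of this operating point.

**Theorem 3.** *Consider the model of Section II with $\gamma=0$ and $k\ge w$. Every isometric attack, causal or not, satisfies*
$$
\limsup_{T\to\infty}\frac{\|a^T\|}{T}\le\bar v:=\nu\sqrt{\frac{12k}{w(w+1)(w+2)}}\quad\text{almost surely}.
$$
*For every $\varepsilon>0$ there is $K_\varepsilon$ such that, if $k\ge K_\varepsilon w$, then for every $\theta$ some causal isometric attack satisfies $\liminf_T\langle\theta,a^T\rangle/T\ge(1-\varepsilon)\bar v$ almost surely.*

*Proof:* See Appendix.

Near $k=w$, causal attacks fall short of $\bar v$ by a logarithmic factor. The last theorem gives the order throughout the range.

**Theorem 4.** *Consider the model of Section II with $\gamma=0$, and let $v_{k,w}$ be as in (1). There are absolute constants $c,C>0$ such that the following hold almost surely for all $k\ge w\ge1$.*

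*(a) The greedy attack with anchor $P_VHx^0$ satisfies $\liminf_T\langle\theta,a^T\rangle/T\ge c\,v_{k,w}$.*

*(b) Every causal spectrally unobservable attack satisfies $\limsup_T\|a^T\|/T\le C\,v_{k,w}$.*

*Proof:* See Appendix.

**Remark 2.** The rate has order $\nu\sqrt k\,w^{-3/2}$ for $w\le k/2$ and $\nu/(k\log(k+1))$ at $w=k$. One more column in the history matrix then removes every nonzero spectrally unobservable attack. We do not know whether an attacker who foresees the noise can avoid the logarithm. □

## V. Case Study: IEEE 39-Bus Testbed

The testbed in [2] has $M=85$ meters. With one reference angle fixed, $N=38$, so an attacker controlling every meter has $k=38$. The table evaluates the theorems for this attacker. The bounds are those of Theorem 3 for $\gamma=0$, rounded up.

| Window size $w$ | 8 | 16 | 22 | 38 | $\ge39$ |
|---|---|---|---|---|---|
| Spectrally unobservable drift possible | yes | yes | yes | yes | no |
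| Bound on causal drift per sample | $0.80\nu$ | $0.31\nu$ | $0.20\nu$ | $0.09\nu$ | $0$ |

The windows $8$, $16$ and $22$ considered in [2] thus admit an exactly invisible attack of unbounded size, while the window $64$ does not. In general, $w>N$ is necessary and sufficient to exclude such attacks for every $V\subseteq\operatorname{range}(H)$.

## Appendix

### Proof of Theorem 1

Fix $t$. Let $\bar y$ be the mean of $y^{t-1},\dots,y^{t-w}$, and put
$$
S=\sum_{j=1}^w(y^{t-j}-\bar y)(y^{t-j}-\bar y)^T,\qquad d=y^t-\bar y .
$$
Then $\Delta^t(y)\Delta^t(y)^T=S+w\,dd^T$. Given $\mathcal F_{t-1}$, the vector $d$ has a positive density.

Let $n=\min(M,w-1)$. The following hold almost surely:

1. $S$ has exactly $n$ nonzero eigenvalues, all simple, with unit eigenvectors $\psi_1,\dots,\psi_n$.
2. No $\psi_i$ lies in $V$, and $V\cap\ker S=\{0\}$ if $k\le n$.
3. $\langle\psi_i,y^{t-w}-\bar y\rangle\ne0$ for all $i$.

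Indeed, for zero states the centered data form an $M\times(w-1)$ Gaussian matrix in an orthonormal basis of $\mathbf 1^\perp$. Its singular values are distinct, its singular vectors are uniformly distributed, and $k<M$. General states give an equivalent law.

Let $\Pi$ project onto $\ker S$, and write $d_i=\langle d,\psi_i\rangle$. The standard rank-one determinant formula is
$$
\frac{\det(\zeta I-S-w\,dd^T)}{\det(\zeta I-S)}=1-w\sum_{i\le n}\frac{d_i^2}{\zeta-\lambda_i(S)}-\frac{w\|\Pi d\|^2}{\zeta}.
$$
Comparing residues, $S+w\,\tilde d\tilde d^T$ and $S+w\,dd^T$ have the same eigenvalues if and only if, for some $\mathcal I\subseteq\{1,\dots,n\}$,
$$
\tilde d_i=-d_i\ \ (i\in \mathcal I),\qquad\tilde d_i=d_i\ \ (i\notin \mathcal I),\qquad\|\Pi\tilde d\|=\|\Pi d\|. \tag{4}
$$

*Part (a).* Consider the first time the attack is nonzero. It suffices to show, for each fixed $t$, that almost surely no nonzero $a\in V$ makes $\tilde d=d+a$ satisfy (4).

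Here $k\le n$, so the map $\Lambda a=(\langle a,\psi_i\rangle)_{i\le n}$ is injective on $V$. Condition (4) gives $\Lambda a=(-2d_i\mathbf 1_{i\in \mathcal I})_i$, and hence $\mathcal I\neq\emptyset$. Fix $\mathcal I$ and condition on $\mathcal F_{t-1}$.

If $\Lambda V$ omits the $i$th coordinate vector for some $i\in \mathcal I$, then $d$ must lie in a proper subspace. This has probability zero.

Otherwise, for $i\in \mathcal I$ let $a_{(i)}\in V$ be the preimage of the $i$th coordinate vector. Then $a=-2\sum_{i\in \mathcal I}d_ia_{(i)}$. Each $\Pi a_{(i)}$ is nonzero because $\psi_i\notin V$, so $\Pi a\ne0$ almost surely. Given $d_1,\dots,d_n$, the last condition in (4) confines $\Pi d$ to an affine hyperplane of $\ker S$. This also has probability zero.

*Part (b).* Isometric attacks are spectrally unobservable by Section II-C. Conversely, take a causal spectrally unobservable attack. Now $n=w-1<M$. Let $\tilde S$ be formed from $z$ as $S$ is from $y$. Rank-one interlacing and equality of the spectra give
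$$
\lambda_{i+1}(S+w\,dd^T)\le\lambda_i(\tilde S)\le\lambda_i(S+w\,dd^T),\qquad i\le n.
$$
Both $S$ and $\tilde S$ are $\mathcal F_{t-1}$-measurable. Since $d$ has a positive conditional density, continuity extends these inequalities to every $d\in\mathbb R^M$. Taking $d=0$, and then a large $d\in\ker S$, shows that $S$ and $\tilde S$ have the same eigenvalues.

The number $w\operatorname{tr}S$ is the sum of the squared pairwise distances among the $w$ points. This sum is therefore preserved for every $w$ consecutive samples.

Suppose inductively that the attack is isometric through time $t-1$. Applying the last conclusion to the samples $t-w+1,\dots,t$ shows that $\sum_{j=1}^{w-1}\|z^t-z^{t-j}\|^2$ is preserved. So is the Frobenius norm of $\Delta^t$. Subtracting,
$$
\|z^t-z^{t-w}\|=\|y^t-y^{t-w}\|. \tag{5}
$$
Choose an isometry $g$ of $\mathbb R^M$ with $g(z^{t-j})=y^{t-j}$ for $1\le j\le w$. Then $\tilde d=g(z^t)-\bar y$ satisfies (4), and (5) becomes
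$$
\sum_{i\in \mathcal I}d_i\langle\psi_i,y^{t-w}-\bar y\rangle=0.
$$
By property 3, this has probability zero for each nonempty $\mathcal I$. So $\tilde d$ and $d$ have the same norm and the same projection onto the range of $S$. All distances to the $w$ preceding samples are therefore preserved. ∎

### Proof of Theorem 2

Put $\sigma=\|(I-P^t)u_t\|\le1$. Equations (2) and (3) give $b_{t+1}\ge b_t$ and $2\sigma(b_{t+1}-b_t)=\|p^t\|\,\|u_{t+1}-u_t\|^2$. Thus
$$
b_{t+1}-b_t\ge\tfrac12\|p^t\|\,\|u_{t+1}-u_t\|^2,\qquad\langle u_{t+1},p^t\rangle\le0. \tag{6}
$$

Split time into blocks of $B$ samples, and consider the hinges formed entirely within a block. Call the block *good* if all these hinges have $\|p^t\|\ge\delta$, and every unit vector has inner product at least $1/2$ with one of their directions $p^t/\|p^t\|$.

For suitable $B$ and $\delta>0$ depending on $k,w$, the good configurations have positive Lebesgue measure. To see this, use disjoint groups of $w$ points to approximate a fine net of directions, and note that almost every configuration has all $p^t\neq0$. The means of the $\xi^t$ are bounded, so the blocks are good independently, with probabilities bounded below.

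In a good block, let $t_1$ be the time of its first hinge. Some $t\ge t_1$ in the block has $\langle u_{t_1},p^t/\|p^t\|\rangle\ge1/2$, so (6) gives $\|u_{t+1}-u_{t_1}\|\ge1/2$. By Cauchy–Schwarz and (6), $b$ increases by at least $\delta/(8B)$ over these steps.

Since $b$ never decreases, the strong law gives a positive lower bound on $\liminf b_T/T$. Finally,
$$
\langle\theta,a^T\rangle/\nu=b_T+\langle u_T-\theta,\xi^T\rangle, \tag{7}
$$
and $\|\xi^T\|=o(T)$ almost surely. ∎

### Proof of Theorem 3

From here on, $\nu=1$ and $o=P_VHx^0$, so the $\xi^t$ are independent standard Gaussian vectors in $\mathbb R^k$. We use the following known bounds.

**Lemma 1** ([11]). *A $k\times n$ standard Gaussian matrix with $n\le k$ has smallest singular value at least $\sqrt k-\sqrt n-\tau$, except with probability at most $e^{-\tau^2/2}$. A standard Gaussian vector in $\mathbb R^n$ has norm at most $\sqrt n+\tau$, except with probability at most $e^{-\tau^2/2}$.*

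Suppose an affine function with gradient $u$ takes values $f_0,\dots,f_n$, with mean $\bar f$, at $n+1$ consecutive samples. If $P$ projects onto their direction space, then
$$
\|Pu\|\le\sigma_{\min}^{-1}\Big(\sum_i(f_i-\bar f)^2\Big)^{1/2}. \tag{8}
$$
Here $\sigma_{\min}$ is the smallest nonzero singular value of the centered samples. It is distributed as in Lemma 1.

Write $\mathsf A[X_t]=T^{-1}\sum_{t=0}^{T-1}X_t$. All $o(1)$ terms are almost sure limits as $T\to\infty$ with $k,w$ fixed. We use two averaging rules:

- The average of a fixed integrable function of finitely many consecutive samples tends to its expectation.
- If $X_t$ is $\mathcal F_{t+1}$-measurable with bounded second moments, replacing it by $\mathbb E[X_t\mid\mathcal F_{t-i}]$ for a fixed $i\ge0$ changes its average by $o(1)$. This is the martingale strong law, applied along residue classes.

*Upper bound.* Take any isometric attack and put $f(s)=\langle\theta,\xi^s+a^s\rangle$. Congruent finite sets are related by an isometry. Hence there is an affine function $b_t+\langle u_t,\cdot\rangle$ with $\|u_t\|\le1$ that equals $f(s)$ at $\xi^s$ for $t-w\le s\le t$. For pivot attacks we use the function from Section III. Otherwise we take the gradient of least norm, which is $\mathcal F_t$-measurable if the attack is causal.

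Consecutive functions agree on $F^t$, so $P^tu_{t+1}=P^tu_t$. For any $q^t\in F^t$ with $\|q^t\|=o(t)$, telescoping their values at $q^t$ gives
$$
\langle\theta,a^T\rangle/T=\mathsf A\big[\langle u_{t+1},q^{t+1}-q^t\rangle\big]+o(1). \tag{9}
$$

Put $W=w(w+1)(w+2)$ and $\kappa_j=6j(w+1-j)/W$. Then
$$
\sum_{j=1}^w\kappa_j=1,\qquad\sum_{j=0}^w(\kappa_{j+1}-\kappa_j)^2=\frac{36}{W^2}\sum_{j=0}^w(w-2j)^2=\frac{12}{W}.
$$
For $q^t=\sum_{j=1}^w\kappa_j\xi^{t+1-j}$, this gives $\mathbb E\|q^{t+1}-q^t\|\le\sqrt{12k/W}$. Identity (9) bounds the drift by this quantity, uniformly in $\theta$.

*Lower bound.* Let $k/w$ be large, and set
$$
\tau=3\sqrt{\log k},\qquad v=(\sqrt k-2\sqrt w-2\tau)\sqrt{12/W},\qquad B=k^2 .
$$
Work in blocks $t_0+1,\dots,t_0+B$, with target values
$$
f(s)=b_{t_0}+\langle u_{t_0},\xi^s\rangle+v\,(s-t_0-w)_+ .
$$
The first $w$ targets are met without changing $g_t$. At a later time $t$, compute the least-norm gradient interpolating the last $w+1$ targets. If its norm is at most one, extend it to a unit vector by adding a component orthogonal to the direction space of these samples. This is possible because $k>w$, and a pivot to that vector meets the target. If the norm exceeds one, leave $g_t$ unchanged for the rest of the block. This attack is causal and always isometric.

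The vector $u_{t_0}$ is independent of the block. On $w+1$ consecutive times, the centered ramp has norm at most $v\sqrt{W/12}$. By (8) and Lemma 1, the required gradient has norm at most
$$
\frac{\sqrt w+\tau+v\sqrt{W/12}}{\sqrt k-\sqrt w-\tau}=1
$$
throughout the block, except with conditional probability at most $2Be^{-\tau^2/2}=2k^{-5/2}$.

Whenever the target is met, $b_t-b_{t_0}=v(t-t_0-w)_++\langle u_{t_0}-u_t,\xi^t\rangle$. The expected maximum of $\|\xi^t\|$ over a block is at most $C\sqrt k$. So the conditional expected gain in $b$ per block is at least
$$
v(B-w)(1-2k^{-5/2})-C\sqrt k .
$$
Since $\bar vB\ge k$, the ratio of this expression to $\bar vB$ tends to one as $k/w\to\infty$. The martingale strong law and (7) finish the proof. ∎

### Proof of Theorem 4

We keep the notation of the preceding proof. Put
$$
r_j=k+1-j,\qquad m=r_w,\qquad L=\log\frac{k+1}{m},\qquad\omega_j=\frac j{r_j},\qquad Z_\ell=\sum_{j=1}^\ell\omega_j .
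$$
Chebyshev's sum inequality and the bounds $\log(1+1/r)\le1/r\le2\log(1+1/r)$ give
$$
\frac\ell2\log\frac{k+1}{r_\ell}\le Z_\ell\le2\ell\log\frac{k+1}{r_\ell}. \tag{10}
$$

Let $F_j$ be the affine hull of the last $j$ samples at time $t$. Let $P_j$ project onto its direction space, let $p_j$ be its point nearest the origin, and put $\rho_j=\|p_j\|$. A prime denotes the same object at time $t+1$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. For $j\le w$, define
$$
n_j=(I-P_j)\xi^{t+1}-p_j,\quad h_j=\|n_j\|,\quad\epsilon_j=\langle u_{t+1},n_j\rangle/h_j .
$$
Also put $R_j=\|P_ju_t\|^2$ for $j\le w+1$. Given $\mathcal F_t$, the vector $n_j$ is Gaussian with mean $-p_j$ and identity covariance on a space of dimension $r_j$. Since $F'_{j+1}=F_j+\mathbb Rn_j$ and $P_ju_{t+1}=P_ju_t$,
$$
p'_{j+1}=p_j-\frac{\langle p_j,n_j\rangle}{h_j^2}\,n_j,\qquad R'_{j+1}=R_j+\epsilon_j^2 . \tag{11}
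$$
A Gaussian sample mean is independent of the differences between the samples. Therefore
$$
\rho_j^2\sim\chi^2_{r_j}/j,\qquad h_j^2\sim(1+1/j)\chi^2_{r_j}. \tag{12}
$$

Both bounds apply (9) to a path whose expected step is nearly normal to $F_\ell$.

**Lemma 2.** *For $\ell\le w$, let $q=Z_\ell^{-1}\sum_{j\le\ell}\omega_jp_j\in F_\ell$. Then*
$$
Z_\ell\,\mathbb E_t[q'-q]=-\omega_\ell p_\ell+\eta,\qquad\mathbb E\|\eta\|\le C\sqrt\ell\,\log(2k)/k,
$$
*where $\eta$ is a fixed function of the last $\ell$ samples.*

*Proof.* Let $j<\ell$ and $r=r_j\ge2$. By symmetry, $\mathbb E_tp'_{j+1}=\phi(\rho_j^2)p_j$, where $\phi(\rho_j^2)$ is the conditional mean of the squared sine of the angle between $p_j$ and $n_j$. Writing a noncentral chi-square variable as a Poisson mixture gives
$$
\phi(x)=\mathbb E\frac{r-1}{r+2Y},\qquad Y\sim\text{Poisson}(x/2).
$$
Differentiating shows that $\phi$ is Lipschitz with constant $(r-1)/(r(r+2))\le1/r$.

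Also $\mathbb E_t\|p'_{j+1}\|^2=\phi(\rho_j^2)\rho_j^2$. The size-biased $\chi^2_r$ law is $\chi^2_{r+2}$, so (12) gives
$$
\frac{\omega_j}{\omega_{j+1}}=\frac{\mathbb E\rho_{j+1}^2}{\mathbb E\rho_j^2}=\mathbb E\,\phi(\chi^2_{r+2}/j).
$$
Independent $\chi^2_r$ and $\chi^2_{r+2}$ variables have mean squared difference $4r+8$. By Cauchy–Schwarz,
$$
\mathbb E\Big[\Big|\phi(\rho_j^2)-\frac{\omega_j}{\omega_{j+1}}\Big|\rho_j\Big]\le\frac{\sqrt{4r+8}}{rj}\sqrt{\frac rj}\le3j^{-3/2}.
$$
Since $\mathbb E_tp_1'=0$, the stated identity holds with $\eta=\sum_{j<\ell}(\omega_{j+1}\phi(\rho_j^2)-\omega_j)p_j$, where $\phi$ depends on $j$. Thus $\mathbb E\|\eta\|\le6\sum_{j<\ell}j^{-1/2}(k-j)^{-1}$. Splitting this sum at $k/2$ gives the bound. ∎

*Part (a).* For the greedy attack, $u_{t+1}$ is $\mathcal F_t$-measurable and $\langle u_{t+1},p_w\rangle=-\sqrt{Q_w}\,\rho_w$, where $Q_j=1-R_j$. Identity (9) and Lemma 2 with $\ell=w$ give
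$$
\frac{\langle\theta,a^T\rangle}T\ge\frac1{Z_w}\Big(\frac wm\,\mathsf A\big[\sqrt{Q_w}\,\rho_w\big]-\frac{C\sqrt w\log(2k)}k\Big)+o(1). \tag{13}
$$
It remains to bound the average from below.

Let $J=\lceil w/200\rceil$. Fix $t\ge w$ and condition on $\mathcal F_{t-w}$. We claim that the event $\mathcal E=\{Q_J\ge1/2\text{ at time }t\}$ has probability at least $1/2$. This is clear if $J=1$.

Otherwise $w>200$ and $J\le w/100$. Let $\bar\xi$ be the mean of $\xi^{t-w+1},\dots,\xi^{t-J}$. For $t-J<s\le t$, the functions $b_s+\langle u_s,\cdot\rangle$ have a common value $\beta$ at $\bar\xi$. Since $u_s$ is $\mathcal F_{s-1}$-measurable,
$$
\mathbb E(f(s)-\beta)^2=\mathbb E\langle u_s,\xi^s-\bar\xi\rangle^2\le1+\frac k{w-J}\le\frac{3k}w .
$$
By Markov's inequality, the sum of these $J$ squares exceeds $k/8$ with probability less than $1/4$. By Lemma 1, these $J$ samples have $\sigma_{\min}<\sqrt k/2$ with probability at most $e^{-0.08k}<1/4$. Outside these two events, (8) gives $R_J\le1/2$. This proves the claim.

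Now follow $Q_j$ and $\rho_j$ at the times $t+j-J$, for $J\le j\le w$. Condition on the past at one step. By (11), $h_j^2Q_{j+1}/Q_j$ is the squared norm of the component of $n_j$ orthogonal to a vector that is already known. It is therefore noncentral $\chi^2_{r_j-1}$. In contrast, $h_j^2\rho_{j+1}^2/\rho_j^2$ is central $\chi^2_{r_j-1}$, because the mean of $n_j$ is parallel to $p_j$.

The first law stochastically dominates the second. Hence $\log(Q_j/\rho_j^2)$ is a submartingale on $\mathcal E$. Using (12), $\mathbb P(\mathcal E)\ge1/2$ and $\sup_r\mathbb E|\log(\chi_r^2/r)|<\infty$, we obtain
$$
\begin{aligned}
\mathbb E\big[\log(\sqrt{Q_w}\,\rho_w)\mid\mathcal E\big]
&\ge\mathbb E\big[\tfrac12\log(Q_J/\rho_J^2)+\log\rho_w^2\mid\mathcal E\big]\\
&\ge\tfrac12\log\frac Jk+\log\frac mw-C .
\end{aligned}
$$
By Jensen's inequality, the mean of $\sqrt{Q_w}\,\rho_w$ at time $t+w-J$, given $\mathcal F_{t-w}$, is at least $cm/\sqrt{kw}$. The second averaging rule and (13) now yield
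$$
\liminf_T\frac{\langle\theta,a^T\rangle}T\ge\frac{\sqrt{w/k}}{Z_w}\Big(c-\frac{C\log(2k)}{\sqrt k}\Big).
$$
By (10), this proves (a) when $k$ exceeds an absolute constant. Theorem 2 covers the finitely many remaining pairs $(k,w)$.

*Part (b).* By Theorem 1(b), the attack is isometric. Let $K$ be a large absolute constant. If $m\ge k/K$, then $L\le w/m\le Kw/k$, and Theorem 3 gives the result.

Assume therefore that $m<k/K$, and put $\delta=(m/k)^{1/10}$. Then $\delta$ is small and $k\ge\delta^{-10}$. Set $\alpha_j=\mathsf A[\epsilon_j^2]$. We first find an index $\ell$ close to $k$ with $\alpha_\ell\le C/k+o(1)$, and then apply Lemma 2 at that index.

*Step 1: the constraint imposed by causality.* By (11),
$$
\alpha_j=\mathsf A[R_{j+1}-R_j]+o(1),\qquad\sum_{j\le w}\alpha_j\le1+o(1). \tag{14}
$$
Put $X_j=h_j\epsilon_j$. For $i<j\le w$, the vector $n_i-n_j=(P_j-P_i)\xi^{t+1}-(p_i-p_j)$ lies in the range of $P_j$. Hence $X_i-X_j=\langle u_t,n_i-n_j\rangle$. Since $u_t$ is $\mathcal F_t$-measurable, this has conditional variance $R_j-R_i$.

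For any probability vector $\pi$ on $\{1,\dots,w\}$, we have $\sum_j\pi_jX_j^2\ge\sum_{i<j}\pi_i\pi_j(X_i-X_j)^2$. Write $G_j=\sum_{i\le j}\pi_i$. Averaging and using (14) gives
$$
\sum_j\pi_j\,\mathsf A[X_j^2]\ge\sum_jG_j(1-G_j)\alpha_j+o(1). \tag{15}
$$

*Step 2: choice of weights.* Let $D=\lceil\delta k/32\rceil\le\delta k/16$, and define
$$
\Phi(r)=\begin{cases}D/(D+r),&r\le D,\\[2pt] 1/2,&D\le r\le2D,\\[2pt] 2D/(2D+r),&r\ge2D.\end{cases}
$$
For every positive integer $r$,
$$
r\big(\Phi(r)-\Phi(r+1)\big)\le\Phi(r)\big(1-\Phi(r)\big). \tag{16}
$$
For $0\le j\le w$, let $G_j$ be $\tfrac12+(1+\delta)(\Phi(r_j)-\tfrac12)$ clipped to $[0,1]$. Then $G_j=0$ when $r_j\ge k/2$, and $G_j=1$ when $r_j\le\delta^2k/128$. In particular, $G_0=0$ and $G_w=1$. So $\pi_j=G_j-G_{j-1}$ is a probability vector, supported where $j>k/2$ and $r_j\ge\delta^2k/256$.

On this support, (12) shows that $h_j^2$ has mean at most $(1+\delta/2)r_j$ and fourth central moment at most $Cr_j^2$. Thus
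$$
\mathbb E\big(h_j^2-(1+\delta)r_j\big)_+\le\frac C{\delta^3r_j}\le\frac C{\delta^5k}\le C\delta .
$$
Since $\epsilon_j^2\le1$, it follows that $\mathsf A[X_j^2]\le(1+\delta)r_j\alpha_j+C\delta+o(1)$. Substituting in (15),
$$
\sum_j\big[G_j(1-G_j)-(1+\delta)r_j\pi_j\big]\alpha_j\le C\delta+o(1).
$$
With $\Phi=\Phi(r_j)$, the definition of $G_j$ and (16) give
$$
G_j(1-G_j)\ge\Phi(1-\Phi)-\tfrac34\delta,\qquad(1+\delta)r_j\pi_j\le\Phi(1-\Phi)+\tfrac34\delta .
$$
Each bracket is therefore at least $-3\delta/2$. It equals $1/4$ at the $D$ indices with $D\le r_j<2D$. By (14), the sum of $\alpha_j$ over these indices is at most $C\delta+o(1)$. One of them, say $\ell$, satisfies
$$
\alpha_\ell\le C/k+o(1),\qquad D\le r_\ell\le\delta k/8 . \tag{17}
$$
The index may depend on $T$ and on the noise. This causes no difficulty, because the averaging rules hold simultaneously for the finitely many candidates.

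*Step 3: the drift.* Take $q$ from Lemma 2 with this $\ell$. Both $q$ and $q'$ lie in $F'_{\ell+1}$, so
$$
\langle u_{t+1},q'-q\rangle=\langle P_\ell u_t,q'-q\rangle+\epsilon_\ell\Gamma,\qquad\Gamma:=\langle q'-q,n_\ell\rangle/h_\ell .
$$
Since $P_\ell p_\ell=0$, Lemma 2 bounds the average of the first term by $C/Z_\ell+o(1)$.

For the second term, use (11) and $\langle n_j,n_\ell\rangle=h_\ell^2$ for $j\le\ell$. These give
$$
Z_\ell\Gamma=h_\ell\Big(\omega_1-\sum_{j<\ell}\omega_{j+1}\frac{\langle p_j,n_j\rangle}{h_j^2}\Big).
$$
All the $r_j\ge D$ here are large. By (12) and the conditional law of $n_j$,
$$
\|h_\ell\|_{L^6}\le C\sqrt{r_\ell},\qquad\|h_j^{-2}\|_{L^6}\le\frac C{r_j},\qquad\|\langle p_j,n_j\rangle\|_{L^6}\le C\Big(\sqrt{\frac{r_j}j}+\frac{r_j}j\Big)\le\frac{C\sqrt{kr_j}}j .
$$
As $\omega_{j+1}\le4j/r_j$, the Hölder and Minkowski inequalities yield
$$
\|Z_\ell\Gamma\|_{L^2}\le C+C\sqrt{kr_\ell}\sum_{r>r_\ell}r^{-3/2}\le C\sqrt k .
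$$
Cauchy–Schwarz and (17) give $\mathsf A[\epsilon_\ell\Gamma]\le C/Z_\ell+o(1)$.

Finally, (10) and (17) give $Z_\ell\ge\frac k4\log(1/\delta)\ge ckL$. By (9),
$$
\limsup_T\frac{\langle\theta,a^T\rangle}T\le\frac C{kL}\le\frac C{\sqrt{kw}\,L}.
$$
Applying this to a finite $\tfrac12$-net of directions $\theta$ bounds $\|a^T\|/T$ and completes the proof. ∎
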